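# The Least Typical Order of Nonlinear Moment Matching: An N/(N+1) Law for Scalar Input and Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic linear moment at an exosystem of dimension $\nu$ can be matched with about $\nu/2$ states, whereas the standard nonlinear moment-matching models use $\nu$. We study how many states are needed when the nonlinear moment is a contact class, represented by a polynomial of degree $N$. We assume that the input and the output are scalar and that the linearized exosystem is observable. Let $n_N$ be the least order at which a set of moments of positive measure can be matched. For fixed $N\ge2$ we prove that $n_N=\frac{N}{N+1}\nu+O(\sqrt\nu)$, uniformly in the exosystem. For generic exosystems and large $\nu$, the difference $\frac N{N+1}\nu-n_N$ is positive and of exact order $\sqrt\nu$. The upper bound is constructive. Any minimal nonresonant linear model of order $n<\nu$ with $n>\frac N{N+1}(\nu-1)$ can be given arbitrary moment coefficients of degrees $2,\dots,N$ by solving linear equations. The lower bound holds for all smooth nonresonant models and is asymptotically larger than a count of parameters suggests.

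**Key words.** nonlinear moment, contact class, moment matching, model-order reduction, minimal order, Hermite reciprocity

**MSC codes.** 93B11, 93B20, 93C10, 34C45

## 1. Introduction

The moment of a single-input single-output linear system at an observable exosystem $\dot\omega=S\omega$, $u=L\omega$, $\omega\in\mathbb R^\nu$, consists of $\nu$ numbers [2]. A strictly proper transfer function of order $n$ has $2n$ coefficients, and a generic moment is matched as soon as $2n\ge\nu$ [1]. Half of the dimension of the exosystem can therefore be saved.

For a nonlinear exosystem $\dot\omega=s(\omega)$, $u=l(\omega)$, the moment is the output $m(\omega)$ of the system on an invariant graph over $\omega$. It is matched by the models
$$
\dot x=s(x)+G(x)(u-l(x)),\qquad y=m(x), \tag{1.1}
$$
which have order $\nu$ [2]. Invariant graphs are in general not unique. Park, Jang, Astolfi, Shim, and Lee [8] show that, under a strip condition, they agree up to every order below a spectral ratio $k$, and they define the moment as the resulting contact class. For finite $k$, this class is represented by a polynomial of degree $N=\lceil k\rceil-1$. Nonlinear moment matching thus becomes a finite interpolation problem, which for $k\le2$ is the linear one. The models proposed in [8] are nevertheless of the form (1.1). This suggests two questions.

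- *Can a fixed fraction of the $\nu$ states still be saved when $k>2$?*
- *If so, how does this fraction depend on $k$?*

One may try to count parameters. Modulo changes of coordinates, a model of order $n$ has $(N+1)\binom{n+N-1}{N}$ coefficients of degree $N$, and the moment has $\binom{\nu+N-1}N$. This predicts $n\approx(N+1)^{-1/N}\nu$. The prediction is right for $N=1$, but we will see that it is wrong for every $N\ge2$. For quadratic moments it gives $\nu/\sqrt3$, whereas the answer is $2\nu/3$.

The closest earlier work is that of Huang and Astolfi [4], who match moments up to a prescribed degree for multivariable systems and raise the problem of the minimal order. Their two constructions allow direct feedthrough and, for scalar input and output, start from linear models of order at least $\nu-1$. Their bounds are sufficient conditions for these constructions, rather than obstructions that apply to all models. We use the same degree-by-degree scheme, and we determine exactly when each of its steps is solvable for all data. The quadratic-manifold models of [7] have the order of the exosystem. Two-sided matching [5] spends the freedom in (1.1) on a second interconnection, which is a different problem. We know of no earlier result that saves a fixed fraction of the states for an open set of nonlinear moments.

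Let $n_N$ be the least order at which a set of moments of positive measure can be matched (Definition 2.1), and put
$$
\theta:=\frac N{N+1}(\nu-1).
$$
Suppose that the input and the output are scalar, that $N,\nu\ge2$, and that the linearized exosystem is observable. We prove
$$
\theta-(N+1)!\,\sqrt\nu\;<\;n_N\;\le\;\lfloor\theta\rfloor+1 . \tag{1.2}
$$
For generic exosystems we also prove
$$
n_N\le\theta-\frac{\sqrt\nu}{(N+1)^3}+2, \tag{1.3}
$$
so the error term in (1.2) has the right order. In this sense, for fixed finite $k>2$ and large $\nu$, the fraction of the states that can be saved is $1/\lceil k\rceil$. If the spectrum of the exosystem is purely imaginary and the degree $N$ is prescribed, then the bounds (1.2) hold for the least matching order of almost every moment.

Section 2 states the problem. Section 3 constructs the models, Section 4 proves the lower bound, and Section 5 proves (1.3). An example is given in Section 6 and open points are listed in Section 7. The algebraic lemma behind all three bounds is proved in Appendix A.

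**Notation.** The spectrum of a matrix $A$ is $\sigma(A)$, and $T_Ng$ is the Taylor polynomial, or $N$-jet, of $g$ at the origin. The space of real homogeneous polynomials of degree $j$ on $\mathbb R^\nu$ is $\mathcal P_j$, and $\mathcal M_N:=\mathcal P_1\oplus\dots\oplus\mathcal P_N$. For subspaces $V,W$ of an algebra, $VW$ is the span of the products $vw$, and $W^j$ is the span of the products of $j$ elements of $W$. *Generic* means outside a proper algebraic subset.

## 2. Preliminaries and problem formulation

Fix $N\ge2$ and $\nu\ge2$. Consider a smooth exosystem and a smooth model of order $n\ge1$,
$$
\dot\omega=s(\omega),\quad u=l(\omega);\qquad\qquad \dot x=f(x,u),\quad y=h(x),
$$
where $\omega\in\mathbb R^\nu$, $x\in\mathbb R^n$, $u,y\in\mathbb R$, and all four maps vanish at the origin. Their linearizations are $(L,S)$ and $(C,A,B)$. **The pair $(L,S)$ is assumed observable throughout.** We write
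$$
\partial g:=Dg\cdot s,\qquad \partial_0g:=Dg\cdot S\omega,\qquad a(\lambda):=\det(\lambda I-A),\qquad b(\lambda):=C\operatorname{adj}(\lambda I-A)B .
$$

The eigenvalues of $\partial_0$ on $\mathcal P_j$ are the sums of $j$ eigenvalues of $S$. We call the model *nonresonant* if no such sum with $1\le j\le N$ belongs to $\sigma(A)$. Equivalently, $a(\partial_0)$ is invertible on $\mathcal M_N$. In that case there is a unique $q\in\mathcal M_N^n$ such that
$$
\partial q=f(q,l)+O(\|\omega\|^{N+1}); \tag{2.1}
$$
see [8, Theorem 2.3]. Its linear part is $\Pi\omega$, where $\Pi S=A\Pi+BL$. For $j\ge2$, its homogeneous parts satisfy
$$
(\partial_0I-A)q_j=f_j(\Pi\omega,L\omega)+\cdots, \tag{2.2}
$$
where $f_j$ is the part of $f$ of degree $j$, and the omitted terms depend only on the exosystem and on $f_1,\dots,f_{j-1}$. We call
$$
m:=T_N(h\circ q)\in\mathcal M_N
$$
the *moment polynomial* of the model. By (2.2), it is a rational function of the $N$-jets of the model and the exosystem, regular wherever the model is nonresonant.

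Let $\alpha_\pm:=\max\{\pm\operatorname{Re}\lambda:\lambda\in\sigma(S)\cup\{0\}\}$. The spectral ratio of [8] is the supremum of those $\beta>0$ for which $\sigma(A)$ avoids the strip $-\beta\alpha_-\le\operatorname{Re}\lambda\le\beta\alpha_+$. The strip condition says that it exceeds $1$. We call the model *admissible* if its spectral ratio exceeds $N$, that is, if
$$
\sigma(A)\cap\{\lambda:-N\alpha_-\le\operatorname{Re}\lambda\le N\alpha_+\}=\varnothing .
$$
This is a nonempty open condition, and it implies nonresonance.

Suppose that a system has spectral ratio $k\in(N,N+1]$. By [8, Proposition 5.10], an admissible model matches its moment if and only if the two moment polynomials coincide. Other models are compared with the system in fewer degrees, if at all, and we exclude them. Every $m\in\mathcal M_N$ is the moment polynomial of an admissible model (1.1), since $G$ can be chosen by pole placement. We can therefore work with $m$ and disregard the system that produced it.

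**Definition 2.1.** A polynomial $m\in\mathcal M_N$ is *attainable at order $n$* if it is the moment polynomial of an admissible model of order $n$. The *least typical order* $n_N$ is the least $n$ for which the attainable polynomials form a set of positive Lebesgue measure.

Call $z\in\mathcal P_1$ *cyclic* if $z,\partial_0z,\dots,\partial_0^{\nu-1}z$ is a basis of $\mathcal P_1$. Observability means that $L\omega$ is cyclic.

**Lemma 2.2.** *Consider a nonresonant model of order $n<\nu$ with $(A,B)$ controllable, and let $z:=a(\partial_0)^{-1}L\omega$. Then $z$ is cyclic, and the components of $\Pi\omega$ form a basis of $\operatorname{span}\{z,\dots,\partial_0^{n-1}z\}$. Together with $L\omega$, they form a basis of $\operatorname{span}\{z,\dots,\partial_0^nz\}$.*

*Proof.* The invertible operator $a(\partial_0)$ commutes with $\partial_0$, so $z$ is cyclic. In controller canonical coordinates, the vector $(z,\dots,\partial_0^{n-1}z)$ solves $\partial_0q_1=Aq_1+BL\omega$, and hence equals $\Pi\omega$. The last claim follows because $a$ is monic of degree $n$. ∎

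In a basis generated by a cyclic form, $\partial_0$ is almost a shift. We record two properties of the exact shift. Let $t_0,t_1,\dots$ be indeterminates, and define the *depth* of a monomial $t_{i_1}\cdots t_{i_j}$ to be $i_1+\dots+i_j$. The derivation
$$
E:=\sum_{i\ge1}t_{i-1}\frac{\partial}{\partial t_i}
$$
preserves the degree and lowers the depth by one.

**Lemma 2.3.** *Let $j\ge1$.*

**(a)** *Let $n\ge1$ and $c\ge0$ be integers such that $\delta:=jc-n+1\le c$, and let $W:=\operatorname{span}\{t_c,\dots,t_{c+n}\}$. Then $\sum_{i=0}^{n-1}E^iW^j$ contains every monomial of degree $j$ in $t_0,\dots,t_{c+n}$ whose depth exceeds $(j+1)(\delta-1)$.*

**(b)** *Let $r\ge1$. On the span of the monomials of degree $j$ and depth less than $r$, the kernel of $E$ has dimension at most $r^{j-1}$.*

Appendix A contains the proof.

## 3. Construction of low-order models

We show that above the threshold $\theta$, the nonlinear part of the moment costs no additional states.

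**Theorem 3.1.** *Let $(C,A,B)$ be a controllable, observable, nonresonant linear model of order $n$, with $\theta<n<\nu$. Let $m\in\mathcal M_N$ be any polynomial with linear part $C\Pi\omega$. Then there is a polynomial map $F$, with terms of degrees $2,\dots,N$, such that*
$$
\dot x=Ax+Bu+F(x,u),\qquad y=Cx
$$
*has moment polynomial $m$.*

For $1\le n<\nu$ we put
$$
c:=\nu-1-n,\qquad\text{so that}\qquad Nc-n=(N+1)(\theta-n). \tag{3.1}
$$
By Lemma 2.2, $c$ is the number of directions of $\omega$ that neither the state nor the input detects to first order. Given a cyclic form $z$, define
$$
t_i:=\partial_0^{\nu-1-i}z\quad(0\le i<\nu),\qquad W:=\operatorname{span}\{z,\dots,\partial_0^nz\},\qquad \mathcal K_j:=\sum_{i=0}^{n-1}\partial_0^iW^j . \tag{3.2}
$$
The $t_i$ are linear coordinates on $\mathbb R^\nu$, and $W=\operatorname{span}\{t_c,\dots,t_{c+n}\}$.

**Lemma 3.2.** *Let $j\ge1$ and $\delta:=jc-n+1$.*

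**(a)** *If $\delta\le c$, then $\mathcal K_j$ contains every monomial of degree $j$ and depth greater than $(j+1)(\delta-1)$.*

**(b)** *$\mathcal K_j=\mathcal P_j$ if and only if $n>jc$.*

*Proof.* The derivation $\partial_0-E$ annihilates $t_1,\dots,t_{\nu-1}$ and sends $t_0$ to a linear form. Hence it never lowers the depth.

Let $\mu$ be a monomial of degree $j$ and depth $w>(j+1)(\delta-1)$. Lemma 2.3(a) gives $\mu=\sum_{i<n}E^ip_i$ with $p_i\in W^j$. Since $W^j$ is spanned by monomials, we may keep in $p_i$ only the terms of depth $w+i$. Then $\mu-\sum_{i<n}\partial_0^ip_i$ contains only monomials of depth greater than $w$. The depth is bounded on $\mathcal P_j$, so descending induction on $w$ proves (a).

If $n>jc$, then $\delta\le0$, and (a) covers all monomials. If $n\le jc$, then every monomial occurring in an element of $\mathcal K_j$ has depth at least $jc-(n-1)\ge1$. Thus $t_0^j\notin\mathcal K_j$. ∎

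*Proof of Theorem 3.1.* Take $z$ as in Lemma 2.2. We choose the homogeneous parts $F_2,\dots,F_N$ in turn. By (2.2), adding $F_j$ to the vector field leaves $q_1,\dots,q_{j-1}$ unchanged. It adds to $q_j$ the solution $\tilde q$ of $(\partial_0I-A)\tilde q=F_j(\Pi\omega,L\omega)$. The degree-$j$ part of the moment polynomial therefore changes by $C\tilde q$, where
$$
a(\partial_0)\,C\tilde q=C\operatorname{adj}(\partial_0I-A)\,F_j(\Pi\omega,L\omega). \tag{3.3}
$$
By observability, the $n$ entries of $C\operatorname{adj}(\lambda I-A)$ are linearly independent, so they form a basis of the polynomials of degree less than $n$. By Lemma 2.2, the components of $F_j(\Pi\omega,L\omega)$ range independently over $W^j$. The right-hand side of (3.3) thus ranges over $\mathcal K_j$.

By (3.1), $n>Nc\ge jc$, so $\mathcal K_j=\mathcal P_j$. Since $a(\partial_0)$ is invertible on $\mathcal P_j$, the increment $C\tilde q$ can be prescribed arbitrarily. ∎

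Each step solves the linear equation (3.3) for $F_j$. The linearization is never changed, so admissibility and local exponential stability pass from the linear model to the nonlinear one.

*Remark 3.3.* A nonlinear output map does not help in this scheme. Adding a form $H$ of degree $j$ to $h$ contributes $a(\partial_0)H(\Pi\omega)$ to (3.3). This lies in $\mathcal K_j$, because $H(\Pi\omega)$ and $\partial_0H(\Pi\omega)$ belong to $W^j$. For a minimal nonresonant linear part of order $n<\nu$, the degree-$j$ terms of $(f,h)$ can therefore assign the degree-$j$ part of the moment freely if and only if $n>\frac j{j+1}(\nu-1)$.

**Corollary 3.4.** *There is a nonempty open set $U\subset\mathcal P_1$ such that every $m\in\mathcal M_N$ with linear part in $U$ is attainable at order $\lfloor\theta\rfloor+1$. In particular, $n_N\le\lfloor\theta\rfloor+1$. If $\sigma(S)\subset i\mathbb R$, then $U$ can be taken to be the complement of a proper algebraic subset.*

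*Proof.* Let $n:=\lfloor\theta\rfloor+1$, so that $n<\nu\le2n$. A nonresonant linear model has moment $m_1\in\mathcal P_1$ if and only if
$$
a(\partial_0)m_1=b(\partial_0)L\omega . \tag{3.4}
$$
These are $\nu$ linear equations for the $2n$ free coefficients of $(a,b)$.

Choose a monic $a_0$ of degree $n$ with all roots in $\operatorname{Re}\lambda<-N\alpha_-$, and let $z:=a_0(\partial_0)^{-1}L\omega$. For $m_1=z$, the pair $(a_0,1)$ solves (3.4), and the linear part of the equations is $(\tilde a,\tilde b)\mapsto(\tilde a-\tilde ba_0)(\partial_0)z$. This map is onto, because $z$ is cyclic and $\tilde a-\tilde ba_0$ ranges over all polynomials of degree less than $2n$.

Freezing $2n-\nu$ suitable coefficients and using Cramer's rule gives a solution $(a,b)$ that is rational in $m_1$ and equals $(a_0,1)$ at $z$. Near $z$, the polynomials $a$ and $b$ are coprime and the minimal realization of $b/a$ is admissible. Theorem 3.1 applies to it.

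If $\sigma(S)\subset i\mathbb R$, admissibility only requires that $a$ have no imaginary root. It then suffices that the resultants of $(a,b)$ and of $(a(\lambda),a(-\lambda))$ be nonzero. Both are rational functions of $m_1$ that do not vanish at $z$. ∎

For other spectra, admissibility excludes the poles from a strip of positive width, and we do not claim that $U$ has full measure. This restriction concerns only the linear interpolation problem (3.4).

## 4. The lower bound on the order

Remark 3.3 does not give a lower bound on $n_N$. The terms of lower degree are far from being determined by the moment, and they can be used to correct its degree-$N$ part. The next theorem limits what can be gained in this way.

**Theorem 4.1.** *If $n\le\theta-(N+1)!\sqrt\nu$, then the moment polynomials of all nonresonant models of order $n$ form a set of measure zero in $\mathcal M_N$. Consequently, $n_N>\theta-(N+1)!\sqrt\nu$.*

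The idea is to restrict the input–output equation of the model to the submanifold $\{q=0\}$ and to keep only Taylor coefficients of small depth. Few parameters of the model survive this operation.

Assume the hypothesis of the theorem and let $r:=\lceil(N+1)!\sqrt\nu\,\rceil$. By (3.1),
$$
\sqrt\nu\le r\le c<\nu,\qquad r\le Nc-n. \tag{4.1}
$$
Let $\mathcal A$ be the algebra of power series in indeterminates $t_0,\dots,t_c$, modulo all monomials of degree greater than $N$ or of depth at least $r$. Smooth functions of $t$ define elements of $\mathcal A$ through their Taylor series. Note that $t_c=0$ in $\mathcal A$. The part $\mathcal A_N$ of degree $N$ satisfies
$$
\dim\mathcal A_N\ge\frac1{N!}\binom{r-1+N}{N}\ge\frac{r^N}{(N!)^2}\ge(N+1)^2\,\nu r^{N-2}. \tag{4.2}
$$

Put $u_i:=\partial^il$. These functions depend only on the exosystem. Consider a nonresonant polynomial model with $(A,B)$ controllable. The linear part of $u_i$ is $\partial_0^ia(\partial_0)z$, so Lemma 2.2 shows that $\Phi:=(q,u_0,\dots,u_c)$ is a local diffeomorphism of $\mathbb R^\nu$. Define $\Gamma(t):=\Phi^{-1}(0,t_c,\dots,t_0)$. Then
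$$
q\circ\Gamma=0,\qquad u_i\circ\Gamma=t_{c-i}\quad(0\le i\le c). \tag{4.3}
$$
Let $\gamma$ be the sum of the Taylor terms of $\Gamma$ that have degree at most $N-1$ and depth less than $r$. It is a polynomial map $\mathbb R^r\to\mathbb R^\nu$ with $\gamma(0)=0$ and injective linear part.

**Lemma 4.2.** *The maps $\gamma$ arising from all such models lie in a semialgebraic set $\mathcal G$ of dimension at most $(N-1)\nu r^{N-2}$, whose elements vanish at the origin and have injective linear part.*

*Proof.* By (2.1) and (4.3),
$$
D\Phi(\Gamma)\,s(\Gamma)=\big(f(0,t_c)+O(\|t\|^{N+1}),\ t_{c-1},\dots,t_0,\ u_{c+1}(\Gamma)\big).
$$
Applying the vector field $E+u_{c+1}(\Gamma)\,\partial/\partial t_0$ to $\Phi\circ\Gamma=(0,t_c,\dots,t_0)$ gives the same vector, except that its first block is zero. That block vanishes in $\mathcal A$ anyway. Multiplying by $D\Phi(\Gamma)^{-1}$, we obtain
$$
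E\Gamma=s(\Gamma)-u_{c+1}(\Gamma)\frac{\partial\Gamma}{\partial t_0}\qquad\text{in }\mathcal A^\nu .
$$

Let $\gamma^{(w)}$ be the part of $\gamma$ of depth $w$. Compare the terms of depth $w-1$ and degree at most $N-1$ on both sides. Since $\partial/\partial t_0$ preserves the depth and $u_{c+1}(0)=0$, this yields
$$
E\gamma^{(w)}=Q_w\big(\gamma^{(0)},\dots,\gamma^{(w-1)}\big),\qquad 1\le w<r,
$$
with polynomial maps $Q_w$ that depend only on the exosystem, $N$, and $c$.

Let $\mathcal G$ be the set of solutions of these equations that have terms of degrees $1,\dots,N-1$ and injective linear part. Once the parts of smaller depth are fixed, each of the $\nu$ components of $\gamma^{(w)}$ is determined up to the kernel of $E$. Moreover, $E\gamma^{(0)}=0$. Lemma 2.3(b) gives $\dim\mathcal G\le\nu\sum_{j=1}^{N-1}r^{j-1}$. ∎

For $\gamma\in\mathcal G$, define the subspaces of $\mathcal A$
$$
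\mathcal U_\gamma:=\operatorname{span}\{u_i\circ\gamma:0\le i<n\},\qquad \mathcal V_\gamma:=\mathcal U_\gamma^2+\dots+\mathcal U_\gamma^{N-1},
$$
with $\mathcal V_\gamma=\{0\}$ if $N=2$.

**Lemma 4.3.** **(a)** *For every $\gamma\in\mathcal G$, $\dim\mathcal V_\gamma\le N^2\nu r^{N-2}$.*

**(b)** *If $m$, $a$, $b$, and $\gamma$ come from a model as above, then*
$$
\big(a(\partial)m-b(\partial)l\big)\circ\gamma\in\mathcal V_\gamma . \tag{4.4}
$$

*Proof.* (a) The linear part of $\mathcal A$ has dimension $r$. Hence $\mathcal U_\gamma$ has a basis in which at most $r$ elements have a nonzero linear part and at most $\nu$ have none. The space $\mathcal V_\gamma$ is spanned by products of $i$ elements of the first kind and $i'$ of the second, with $i+i'\le N-1$. Such a product vanishes unless $i+2i'\le N$.

There are at most $N^2$ pairs $(i,i')$, and each contributes at most $r^i\nu^{i'}\le\nu r^{N-2}$ products. The last inequality follows from $r\le\nu$ if $i'=0$, and from $\nu\le r^2$ if $i'\ge1$.

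(b) Introduce variables $v_0,v_1,\dots$ for the input and its derivatives, and set
$$
\mathcal D:=f(x,v_0)\cdot\frac{\partial}{\partial x}+\sum_{i\ge0}v_{i+1}\frac{\partial}{\partial v_i},\qquad \Psi:=a(\mathcal D)h-b(\mathcal D)v_0 .
$$
The polynomial $\Psi$ has no constant or linear terms, because the linearized model satisfies $a(\frac d{dt})y=b(\frac d{dt})u$. Furthermore, every monomial $x^\alpha v_{i_1}\cdots v_{i_j}$ of $\Psi$ satisfies
$$
i_1+\dots+i_j\le n-1. \tag{4.5}
$$
Indeed, this sum is zero for the monomials of $h$, $\mathcal Dh$, and $v_0$. Each further application of $\mathcal D$ raises it by at most one, and $\deg b<\deg a=n$.

Let $R:=a(\partial)m-b(\partial)l$. The operator $\partial$ preserves the smooth functions that are $O(\|\omega\|^{N+1})$, so (2.1) and the chain rule give
$$
R=\Psi(q,u_0,\dots,u_{n-1})+O(\|\omega\|^{N+1}).
$$
In particular, $R=O(\|\omega\|^2)$. Composing with $\Gamma$ gives
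$$
R\circ\Gamma=\Psi(0,u_0\circ\Gamma,\dots,u_{n-1}\circ\Gamma)\qquad\text{in }\mathcal A .
$$

All terms of $u_i\circ\Gamma$ have depth at least $c-i$. This follows from (4.3) if $i\le c$, and it is trivial otherwise. By (4.5) and (4.1), a monomial of $\Psi$ with exactly $N$ factors $v_i$ contributes only terms of depth at least $Nc-n+1>r$. These vanish in $\mathcal A$. Monomials with more than $N$ factors vanish because of their degree. Thus $R\circ\Gamma$ is a linear combination of products of between $2$ and $N-1$ of the elements $u_i\circ\Gamma$.

Finally, the components of $\Gamma-\gamma$ lie in $\mathcal A_N$. Replacing $\Gamma$ by $\gamma$ therefore changes neither these products nor $R\circ\Gamma$, since $R=O(\|\omega\|^2)$. ∎

*Proof of Theorem 4.1.* Consider the semialgebraic set of all $(\gamma,a,b,m)$ satisfying (4.4). Here $\gamma\in\mathcal G$, $m\in\mathcal M_N$, $\deg b<n$, and $a$ is monic of degree $n$ with $a(\partial_0)$ invertible on $\mathcal P_N$.

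Fix $(\gamma,a,b)$. The left-hand side of (4.4) is affine in $m$. Its linear part maps $\mathcal P_N$ onto $\mathcal A_N$, because $a(\partial_0)$ is invertible and the linear part of $\gamma$ is injective. The solutions $m$, if any, therefore form an affine subspace of codimension at least $\dim\mathcal A_N-\dim\mathcal V_\gamma$.

The triple $(\gamma,a,b)$ varies in a set of dimension at most $\dim\mathcal G+2\nu$. We combine (4.2), Lemma 4.2, and Lemma 4.3(a) with the usual dimension bounds for semialgebraic sets [3]. They show that the projection of our set to $\mathcal M_N$ has codimension at least
$$
\big[(N+1)^2-N^2-(N-1)-2\big]\nu r^{N-2}=N\nu r^{N-2}>0 .
$$
By Lemma 4.3(b), the moment polynomials of the nonresonant models with $(A,B)$ controllable form a set with empty interior.

Suppose now that the moment polynomials of all nonresonant models had positive measure. By Sard's theorem, the rational map from $N$-jets of models to $\mathcal M_N$ would be a submersion at some point, and hence on a dense open set. It would then be a submersion at a jet with $(A,B)$ controllable, and the nearby jets would cover an open subset of $\mathcal M_N$. This is a contradiction. ∎

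## 5. Sharpness of the error term

The freedom in the terms of lower degree does save a multiple of $\sqrt\nu$ states.

**Theorem 5.1.** *If the $N$-jet of the exosystem is generic, then*
$$
n_N\le\theta-\frac{\sqrt\nu}{(N+1)^3}+2 .
$$

*Proof.* We exhibit one exosystem and one model at which the map from models to moment polynomials is a submersion. The input will contain a few quadratic terms, which the model treats as additional frequencies.

**Step 1: the dimensions.** Let
$$
n:=\Big\lceil\theta+\frac1{N+1}-\frac{\sqrt\nu}{(N+1)^3}\Big\rceil,\qquad \delta:=Nc-n+1 .
$$
Then $1\le n<\nu$, and (3.1) gives $\delta\le\sqrt\nu/(N+1)^2$. It suffices to show that $n_N\le n$. If $\delta\le0$, then $n>\theta$ and Corollary 3.4 applies.

Assume $\delta\ge1$, and put
$$
\rho:=(N+1)\delta-1<\nu,\qquad p:=\tfrac12\rho(\rho+1)\le\tfrac12(N+1)^2\delta^2 .
$$
Since $(N+1)c=\nu-2+\delta\ge\nu/2$, we have $c\ge\frac12(N+1)^3\delta^2\ge(N-1)p+\delta$. As $n=Nc-\delta+1$, it follows that
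$$
\delta\le c,\qquad n>(N-1)(c+p). \tag{5.1}
$$

**Step 2: the exosystem and the model.** Let $s(\omega):=S\omega$ with $S:=\operatorname{diag}(-3,-3^2,\dots,-3^\nu)$, so that $\partial=\partial_0$. The form $z:=\omega_1+\dots+\omega_\nu$ is cyclic, and we use the notation (3.2).

The space $Z:=\operatorname{span}\{t_\rho,\dots,t_{\nu-1}\}$ has codimension $\rho$ in $\mathcal P_1$. Since $\rho>(N+1)(\delta-1)$, Lemma 3.2(a) gives $Z\mathcal P_{N-1}\subset\mathcal K_N$. Choose a set $\mathcal I$ of $\rho$ indices such that $Y:=\operatorname{span}\{\omega_i:i\in\mathcal I\}$ is a complement of $Z$. Then
$$
\mathcal P_N=Z\mathcal P_{N-1}+Y^N=\mathcal K_N+Y^2\mathcal P_{N-2}. \tag{5.2}
$$

Choose a monic $a$ of degree $n$ with all roots in $\operatorname{Re}\lambda<-N\alpha_-$, and define
$$
\zeta:=z+\sum_{i,i'\in\mathcal I,\ i\le i'}\omega_i\omega_{i'},\qquad l:=a(\partial)\zeta .
$$
The linear part $a(\partial)z$ of $l$ is cyclic, so $(L,S)$ is observable. As the model, take the controller canonical realization of $1/a$. For this model $q=(\zeta,\dots,\partial^{n-1}\zeta)$, and the components of $(q,l)$ span $\widetilde W:=\operatorname{span}\{\zeta,\dots,\partial^n\zeta\}$.

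**Step 3: the differential.** Replace $f$ by $f+\varepsilon F$, where $F$ has terms of degrees $1,\dots,N$. Let $\tilde m$ be the derivative of the moment polynomial at $\varepsilon=0$. Differentiating (2.1), we find
$$
a(\partial)\tilde m=T_N\big[C\operatorname{adj}(\partial I-A)F(q,l)\big].
$$
As in the proof of Theorem 3.1, the right-hand side ranges over
$$
\mathcal T:=T_N\sum_{j=1}^N\sum_{i=0}^{n-1}\partial^i\widetilde W^j .
$$
We claim that $\mathcal T=\mathcal M_N$. The summand $j=N$ contributes $\mathcal K_N$.

For the other summands, add $p$ coordinates $\eta_{ii'}$, indexed by $i\le i'$ in $\mathcal I$, with $\dot\eta_{ii'}=-(3^i+3^{i'})\eta_{ii'}$. The resulting diagonal system on $\mathbb R^{\nu+p}$ has distinct eigenvalues, by uniqueness of expansions in base three. Hence the sum $z'$ of all its coordinates is cyclic.

Apply Lemma 3.2(b) to $z'$, with $c+p$ in place of $c$. By (5.1), for each $j\le N-1$ the corresponding space $\mathcal K_j'$ consists of all forms of degree $j$ in $(\omega,\eta)$. The substitution $\eta_{ii'}=\omega_i\omega_{i'}$ commutes with the Lie derivatives and sends $z'$ to $\zeta$. It therefore maps $\mathcal K_j'$ onto $\sum_{i<n}\partial^i\widetilde W^j$.

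The monomials without $\eta$ show that $\mathcal T$ contains $\mathcal P_1,\dots,\mathcal P_{N-1}$. The monomials of degree $N-1$ with exactly one factor $\eta_{ii'}$ show that it contains $Y^2\mathcal P_{N-2}$. The claim follows from (5.2). Since $a(\partial)$ is invertible on $\mathcal M_N$, the differential is onto.

**Step 4: genericity.** By Step 3, some maximal minor of the Jacobian of $m$ with respect to the model is a nonzero rational function of the two jets. For a generic exosystem, its numerator is a nonzero polynomial in the jet of the model. It is then nonzero at some admissible model, because these form a nonempty open set. The nearby admissible models attain an open subset of $\mathcal M_N$. Hence $n_N\le n$. ∎

Theorems 4.1 and 5.1 together determine the order of the second term.

**Corollary 5.2.** *For each $N\ge2$ there are $C_1,C_2>0$ such that, for all sufficiently large $\nu$ and all exosystems of dimension $\nu$ with generic $N$-jet,*
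$$
C_1\sqrt\nu\le\frac{N}{N+1}\nu-n_N\le C_2\sqrt\nu .
$$

*Remark 5.3.* The saving depends on the moment being a class of finite order. Let $\nu\ge3$ and $N\ge\nu(\nu-2)$. The $N$-jet of a model of order at most $\nu-2$ has at most $(\nu-1)\big[\binom{\nu-1+N}N-1\big]$ coefficients. This is less than $\dim\mathcal M_N=\frac{\nu+N}\nu\binom{\nu-1+N}N-1$. Together with Corollary 3.4, this gives $n_N=\nu-1$.

## 6. Illustrative example

Consider the decaying exosystem of dimension five
$$
\dot\omega_0=-\omega_0,\qquad \dot\omega_i=-\omega_i+\omega_{i-1}\quad(1\le i\le4),\qquad u=\omega_1+6\omega_2+12\omega_3+8\omega_4 .
$$
Here $\alpha_-=1$ and $\alpha_+=0$. Take any system with spectral ratio $k\in(2,3]$, so that $N=2$, and with moment polynomial
$$
m(\omega)=\omega_4+\omega_0^2 .
$$
The model (1.1) has five states, whereas $\theta=8/3$. Since $u=(\partial+3)^3\omega_4$, the transfer function $(\lambda+3)^{-3}$ matches the linear part of $m$. Its spectral ratio is $3$, so it is admissible, and Theorem 3.1 applies with $n=3$.

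With $v:=u-8x_1-12x_2-6x_3$, one solution of (3.3) is
$$
\begin{aligned}
\dot x_1&=-x_1+x_2+\tfrac12v^2,\\
\dot x_2&=-x_2+x_3-2v^2,\\
\dot x_3&=-x_3+v+\tfrac{13}2v^2,\qquad y=x_1 .
\end{aligned}
$$
To check this, take
$$
q=\big(\omega_4+\omega_0^2,\ \ \omega_3-\omega_0^2-\tfrac12\omega_1^2,\ \ \omega_2+\omega_0^2-\omega_0\omega_1+\tfrac52\omega_1^2\big).
$$
On $x=q(\omega)$ we have $v=\omega_1-2\omega_0^2+6\omega_0\omega_1-9\omega_1^2$, and substitution verifies (2.1). The first component of $q$ is $m$.

To first order, neither the state nor the input depends on $\omega_0$. The model still produces $\omega_0^2$, by means of the identity $2\omega_0^2=(\partial+2)^2\omega_1^2$.

Three states are also necessary. For a model of order at most two, (3.4) says that the polynomial $a-(\lambda+3)^3b$, of degree at most four, annihilates the cyclic form $\omega_4$. This forces $a=(\lambda+3)^3b$, which is impossible for a monic $a$ of degree at most two.

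## 7. Conclusion

For scalar input and output and an observable linearized exosystem, the least typical order for matching a moment of fixed degree $N\ge2$ is $\frac N{N+1}\nu+O(\sqrt\nu)$. The error term is sharp for generic exosystems. A finite spectral ratio therefore governs both how much of the moment is well defined and how many states can be saved in matching it.

We have not determined the constant in front of $\sqrt\nu$. We also do not know whether the saving of Theorem 5.1 occurs for every exosystem, and in particular for linear ones. With several inputs, the single cyclic form of Lemma 2.2 is replaced by several, and the corresponding law remains to be found.

## Appendix A. Proof of Lemma 2.3

The translation in Step 1 is the classical Hermite reciprocity; see [9]. The reduction in Step 2 goes back to Levi [6]. The ideal generated by all coefficients of a power of a binary form, which appears there, is studied in [10], where its regularity is determined. Step 3 treats the smaller ideal that arises when $\delta\ge1$.

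Define a linear map on the forms of degree $j$ by
$$
\Sigma(t_{i_1}\cdots t_{i_j}):=\sum_{\varsigma}\frac{\xi_{\varsigma(1)}^{i_1}}{i_1!}\cdots\frac{\xi_{\varsigma(j)}^{i_j}}{i_j!},
$$
where $\varsigma$ runs over the permutations of $\{1,\dots,j\}$. It is a bijection onto the symmetric polynomials in $\xi_1,\dots,\xi_j$. It turns the depth into the total degree, and $E$ into $\hat E:=\sum_i\partial/\partial\xi_i$.

**Proof of (b).** A polynomial annihilated by $\hat E$ is invariant under simultaneous translation of its variables. It is therefore determined by its restriction to $\xi_j=0$. This restriction is a polynomial of degree less than $r$ in $j-1$ variables, and such polynomials form a space of dimension at most $r^{j-1}$.

**Proof of (a).** The case $c=0$ is trivial, so let $c\ge1$. Put $d:=c+n$. The assumption $\delta\le c$ means that $d>jc$.

**Step 1: translation into an ideal.** Let $\Lambda_i$ be the space of symmetric polynomials of degree at most $i$ in each variable. The map $\Sigma$ sends the forms in $t_0,\dots,t_d$ onto $\Lambda_d$. It sends $W^j$ onto $P\Lambda_n$, where $P:=(\xi_1\cdots\xi_j)^c$. Since $\hat E\Lambda_n\subset\Lambda_n$, Leibniz's rule and induction on the number of summands give
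$$
\sum_{i=0}^{n-1}\hat E^i(P\Lambda_n)=\sum_{i=0}^{n-1}(\hat E^iP)\Lambda_n . \tag{A.1}
$$

In the polynomial ring $\mathbb R[e_0,\dots,e_j]$, give $e_i$ the *weight* $i$, and write
$$
\phi(\tau):=\sum_{i=0}^je_i\tau^i,\qquad \phi(\tau)^c=\sum_{w=0}^{jc}g_w\tau^w .
$$
We set $e_i:=0$ and $g_w:=0$ for indices outside these ranges. Each $g_w$ has degree $c$ and weight $w$.

Substitute $1$ for $e_0$ and the elementary symmetric polynomials for $e_1,\dots,e_j$. By the fundamental theorem on symmetric polynomials, this identifies the forms of degree $i$ with $\Lambda_i$, and the weight with the total degree. Taylor's formula gives
$$
\sum_i\frac{\tau^i}{i!}\hat E^iP=(\xi_1+\tau)^c\cdots(\xi_j+\tau)^c,
$$
so $\hat E^iP$ corresponds to $i!\,g_{jc-i}$. The space (A.1) thus corresponds to the part of degree $d$ of the ideal
$$
J:=(g_w:w\ge\delta).
$$
We must show that $J$ contains every monomial of degree $d$ and weight greater than $(j+1)(\delta-1)$.

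**Step 2: the ideal of all the $g_w$.** Define the *spread* of a monomial $e_0^{\beta_0}\cdots e_j^{\beta_j}$ to be $\sum_ii^2\beta_i$. Suppose that an ideal contains a family of polynomials, each homogeneous in degree and in weight, and each having a unique monomial of least spread. Call these monomials *leading*.

Modulo the ideal, a multiple of a leading monomial is a combination of monomials of the same degree and weight and of larger spread. There are finitely many monomials of each degree, so this reduction terminates. We obtain the following principle.

$(*)$ *Every monomial is congruent to a combination of monomials of the same degree and weight that are divisible by no leading monomial.*

For $0\le i<j$ and $0\le\beta\le c$, the leading monomial of $g_{ic+\beta}$ is $e_i^{c-\beta}e_{i+1}^\beta$, by strict convexity of the square. A monomial divisible by none of these satisfies $\beta_i+\beta_{i+1}<c$ for all $i<j$, and hence has degree less than $jc<d$.

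By $(*)$, every monomial $\mu$ of degree $d$ and weight $w_0$ can therefore be written as
$$
\mu=\sum_wh_wg_w, \tag{A.2}
$$
where $h_w$ has weight $w_0-w$. This completes the proof if $\delta\le0$.

**Step 3: removing $g_0,\dots,g_{\delta-1}$.** Let $1\le\delta\le c$, and let $J'$ be the ideal of all polynomials whose products with $g_0,\dots,g_{\delta-1}$ lie in $J$. Comparing coefficients in $\phi\,(\phi^c)'=c\,\phi'\phi^c$ gives, for every $p\ge1$,
$$
\sum_{w=0}^{\delta-1}\big(w-c(p-w)\big)\,e_{p-w}\,g_w\in J . \tag{A.3}
$$
Given $1\le i_0\le\dots\le i_{\delta-1}\le j$, take (A.3) for the $\delta$ values $p_\kappa:=i_\kappa+\kappa$, $0\le\kappa<\delta$. By Cramer's rule, $J'$ contains
$$
\Delta:=\det\Big[\big(w-c(p_\kappa-w)\big)e_{p_\kappa-w}\Big]_{0\le\kappa,w<\delta},
$$
which is homogeneous in degree and in weight.

The diagonal term of $\Delta$ is $\prod_\kappa(\kappa-ci_\kappa)e_{i_\kappa}$. It is nonzero because $\kappa<\delta\le c$. The term belonging to a permutation $\varsigma$, if nonzero, has spread $\sum_\kappa(p_\kappa-\varsigma(\kappa))^2$. The $p_\kappa$ increase strictly, so by the rearrangement inequality this sum is smallest for the identity and for no other permutation. Hence the leading monomial of $\Delta$ is $e_{i_0}\cdots e_{i_{\delta-1}}$.

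A monomial divisible by none of these products has at most $\delta-1$ factors other than $e_0$, so its weight is at most $j(\delta-1)$. By $(*)$, the ideal $J'$ contains all monomials of larger weight.

Finally, let $w_0>(j+1)(\delta-1)$ in (A.2). For $w<\delta$, the weight of $h_w$ exceeds $j(\delta-1)$, so $h_w\in J'$ and $h_wg_w\in J$. The terms with $w\ge\delta$ lie in $J$ by definition. Thus $\mu\in J$. ∎
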